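# An elementary proof of the cube root limit for the isotonic inverse estimator

Claude

*Autonomous unpublished manuscript*

A short proof is given of the pointwise limit theorem of van Es, Jongbloed and van Zuijlen for the isotonic inverse estimator in one-sided deconvolution. As in their theorem, the convex minorant is taken over a bounded interval, and the resolvent of the kernel jumps at zero and is otherwise Hölder continuous of order greater than 1/2. The distribution functions of the signal and of the observations need only have positive derivatives at the point of interest. The proof rests on a fourth moment bound and the finite-dimensional central limit theorem.

*AMS subject classifications.* Primary 62G05; secondary 62E20.

*Key words and phrases.* Bisection, Chernoff's distribution, convex minorant, deconvolution.

## 1. Introduction

Suppose that a nonnegative quantity with unknown distribution function $F$ can only be recorded after an independent nonnegative error, with known density $k$, has been added to it. The data are then a sample $Z_1,\dots,Z_n$ from the density $g(z)=\int k(z-x)\,dF(x)$, whose distribution function we call $G$. Van Es, Jongbloed and van Zuijlen (1998), below EJZ, estimate the primitive of $F$ without bias by means of the resolvent $p$ of $k$. Their *isotonic inverse estimator* $\tilde F_n^M$ is the slope of the convex minorant of this estimate on $[0,M)$.

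Their main result, Theorem 2, concerns finite $M$ and a resolvent that jumps at zero and is Hölder continuous of order greater than $1/2$ thereafter. It states that, if $F$ has a continuous positive derivative $f$ near $x_0\in(0,M)$, then

$$
n^{1/3}\left(\frac{k(0)^2}{4f(x_0)g(x_0)}\right)^{1/3}\bigl(\tilde F_n^M(x_0)-F(x_0)\bigr)\to_{\mathscr D}Z. \tag{1}
$$

Here $g(x_0)$ is understood as $G'(x_0)>0$, and $Z$ is the maximizer of $W(t)-t^2$ for a standard two-sided Brownian motion $W$.

The proof in EJZ splits a rescaled process into a drift, a local empirical process and a remainder. It uses a functional limit theorem for the second term, and Bernstein's inequality with an Orlicz norm bound for the third. It then combines consistency with the rate theorem and the argmax theorem of van der Vaart and Wellner (1996). Anevski (2026) treats decreasing, piecewise $C^2$ kernels, allowing dependent data and other local shapes of $F$. His proof uses a functional limit theorem and the general scheme of Anevski and Hössjer (2006). The scheme of Westling and Carone (2020) likewise takes weak convergence of a local process and a maximal inequality as input.

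We prove (1) without any of these tools. The distribution function of the estimator is the probability that one infimum is smaller than another. For a process to dip between two grid points, both adjacent increments must be large, whereas a single observation can make at most one of them large. This gives a moment bound by which each infimum can be replaced, uniformly in $n$, by a minimum over finitely many points. The ordinary central limit theorem does the rest.

The ingredients have a history. Lemma 1 is a form of the switch relation of Groeneboom (1985), and two one-sided extrema are also compared by Cator (2008) and Ren (2026). Products of adjacent increments, and bisection based on them, go back to Chentsov (1956) and to the classical treatment of the empirical distribution function; see Billingsley (1999), Sections 10, 13 and 14. The point made here is that Chentsov's bound holds for the whole deconvolution process, remainder included, and that a single application to infima gives both localization and convergence.

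Section 2 recalls the estimator. Section 3 contains the moment bound and the bisection, and Section 4 the theorem. In Section 5 we comment on the argument.

## 2. The isotonic inverse estimator

Fix $0<x_0<M<\infty$. The resolvent $p$ vanishes on $(-\infty,0)$ and solves

$$
\int_0^x p(x-y)k(y)\,dy=x,\qquad x\ge0. \tag{2}
$$

We impose Condition 2 of EJZ, where $p(0)=p(0+)$, but only on $[0,M]$.

**Condition 1.** We have $0<p(0)<\infty$, and there are $L<\infty$ and $\alpha>1/2$ such that $|p(y)-p(x)|\le L|y-x|^\alpha$ for $x,y\in[0,M]$.

Considering the cases $z\le x$, $x<z\le y$ and $z>y$, we obtain

$$
\bigl|p(y-z)-p(x-z)-p(0)1_{(x,y]}(z)\bigr|\le L(y-x)^\alpha,\qquad 0\le x\le y\le M,\ z\ge0. \tag{3}
$$

Put $H_n(x)=n^{-1}\sum_{i=1}^n p(x-Z_i)$. By (2) and Fubini's theorem,

$$
EH_n(x)=\int_0^xF(u)\,du,\qquad 0\le x\le M. \tag{4}
$$

The estimator $\tilde F_n^M$ is the right derivative of the greatest convex minorant of $H_n$ on $[0,M)$. Our $H_n$ is right continuous; its left continuous version almost surely has the same minorant.

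**Condition 2.** The derivatives $f(x_0)=F'(x_0)$ and $g(x_0)=G'(x_0)$ exist and are positive.

**Remark 1.** Densities are determined only almost everywhere, so the values $k(0)$ and $g(x_0)$ in (1) need a convention. We use the one on which the proof in EJZ relies. By (2), $h=(p(0)+o(1))\int_0^hk(y)\,dy$ as $h\downarrow0$, so the value of $k$ at zero is $k(0)=1/p(0)$. The value of $g$ at $x_0$ is $G'(x_0)$.

For the kernels considered in EJZ, whose only discontinuity is at zero, the requirement on $G$ follows from that on $F$. Indeed, $F$ has no atom at $x_0$, so $g$ is continuous there by dominated convergence. Moreover $g(x_0)>0$, because $k$ is positive just to the right of zero and $F$ has mass just to the left of $x_0$.

**Lemma 1.** *Let $\varphi$ be bounded and right continuous on $[0,M)$, with greatest convex minorant $\tilde\varphi$. The right derivative of $\tilde\varphi$ at $x_0$ is negative if and only if*

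$$
\inf_{[x_0,M)}\varphi<\inf_{[0,x_0]}\varphi .
$$

**Proof.** Let $b=\inf\varphi$. Constants are convex, so $b=\inf\tilde\varphi$. The displayed inequality is equivalent to $\inf_{[0,x_0]}\varphi>b$.

If the derivative is negative, then $\varphi\ge\tilde\varphi\ge\tilde\varphi(x_0)>b$ on $[0,x_0]$. Conversely, if $\inf_{[0,x_0]}\varphi>b$, right continuity gives an $\varepsilon>0$ with $\varphi\ge b+\varepsilon$ on $[0,x_0+\varepsilon]$. The line through $(0,b+\varepsilon)$ and $(x_0+\varepsilon,b)$ then lies below $\varphi$. Hence $\tilde\varphi(x_0)>b=\inf_{[x_0,M)}\tilde\varphi$, and by convexity the derivative is negative. □

## 3. The local process

Assume Conditions 1 and 2, fix $a\in\mathbb R$ and write $\delta=n^{-1/3}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p,F,G,x_0,M$ and $a$. Since $F$ and $G$ are bounded and monotone, Condition 2 gives, for $x\in[0,M]$,

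$$
c|x-x_0|\le|F(x)-F(x_0)|\le C|x-x_0|,\qquad |G(x)-G(x_0)|\le C|x-x_0|. \tag{5}
$$

We rescale with a clock that measures both length and probability. The function

$$
\rho(x)=\frac{x-x_0+G(x)-G(x_0)}{1+g(x_0)}
$$

is continuous and strictly increasing, with $\rho(x_0)=0$ and $\rho'(x_0)=1$. For $t$ in $J_n=[\rho(0)/\delta,\rho(M)/\delta]$, define $x_t$ by $\rho(x_t)=\delta t$. Put $x_t=0$ to the left of $J_n$ and $x_t=M$ to its right. Then $(x_t-x_0)/\delta\to t$ for each fixed $t$, and

$$
x_t-x_s+G(x_t)-G(x_s)\le C\delta(t-s),\qquad s\le t. \tag{6}
$$

By (5), we also have $|x_t-x_0|\ge c\delta|t|$ for $t\in J_n$.

Consider the right continuous process

$$
U_n(t)=\delta^{-2}\bigl\{H_n(x_t)-H_n(x_0)-(F(x_0)+a\delta)(x_t-x_0)\bigr\},\qquad t\in\mathbb R.
$$

By (4), its mean is $D_n(t)=\delta^{-2}\int_{x_0}^{x_t}(F(u)-F(x_0)-a\delta)\,du$. This tends to $\frac12f(x_0)t^2-at$ for each $t$. From (5) and the bounds on $x_t$ we get

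$$
D_n(t)\ge ct^2-C|t|,\qquad t\in J_n, \tag{7}
$$

$$
|D_n(t)-D_n(s)|\le C(1+|s|+|t|)\,|t-s|,\qquad s,t\in\mathbb R. \tag{8}
$$

Write $W_n=U_n-D_n$ and $\Delta(s,t)=W_n(t)-W_n(s)$. Since $\delta^{-2}/n=\delta$, the increment $\Delta(s,t)$ is $\delta$ times a sum of $n$ independent copies of the centered version of $p(x_t-Z_1)-p(x_s-Z_1)$.

**Lemma 2.** *For all $n$ and all $r\le s\le t$,*

$$
E\Delta(r,t)^2\le C(t-r),\qquad E\bigl[\Delta(r,s)^2\Delta(s,t)^2\bigr]\le C(t-r)^2. \tag{9}
$$

*The finite-dimensional distributions of $W_n$ converge to those of $\sigma W$, where $\sigma^2=p(0)^2g(x_0)$.*

**Proof.** Let $\xi$ and $\eta$ be the centered terms that $Z_1$ contributes to $\Delta(r,s)/\delta$ and $\Delta(s,t)/\delta$, and put $h=\delta(t-r)$. By (6), the events $A=\{x_r<Z_1\le x_s\}$ and $B=\{x_s<Z_1\le x_t\}$ have probability at most $Ch$.

As $x_t-x_r\le\min(M,Ch)$ and $\alpha>1/2$, the error terms in (3) are at most $C\sqrt h$. So are the centering constants, which by (4) are bounded by $x_t-x_r$. Therefore

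$$
\xi^2\le C(1_A+h),\qquad \eta^2\le C(1_B+h).
$$

It follows that $E\xi^2$ and $E\eta^2$ are at most $Ch$. Because $A$ and $B$ are *disjoint*, it also follows that $E\xi^2\eta^2\le Ch^2$. Hence $E\Delta(r,s)^2\le Cn\delta^2h$, and, using the Cauchy–Schwarz inequality,

$$
E\bigl[\Delta(r,s)^2\Delta(s,t)^2\bigr]
=\delta^4\Bigl\{nE\xi^2\eta^2+n(n-1)\bigl(E\xi^2E\eta^2+2(E\xi\eta)^2\bigr)\Bigr\}\le C\delta^4n^2h^2 .
$$

Since $n\delta^2h=t-r$, this proves (9), with $s=t$ for the first bound.

Now fix $s$ and $t$, and let $\chi_t=1\{Z_1\le x_t\}-1\{Z_1\le x_0\}$. By (3), $p(x_t-Z_1)-p(x_0-Z_1)=p(0)\chi_t+O(\delta^\alpha)$, uniformly in $Z_1$. Both its mean and $E|\chi_t|$ are $O(\delta)$. Thus

$$
\operatorname{Cov}(W_n(s),W_n(t))=p(0)^2\delta^{-1}E\chi_s\chi_t+O(\delta^\alpha+\delta^{2\alpha-1}+\delta).
$$

By Condition 2, this tends to $\sigma^2\min(|s|,|t|)$ if $st>0$ and to zero otherwise. The summands of $W_n$ are bounded by $C\delta\to0$, so Lindeberg's central limit theorem applies. □

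For integers $m\ge1$, let $S_m$ be the finite set of multiples of $2^{-m}$ in $[0,m]$.

**Lemma 3.** *For every $\varepsilon>0$,*

$$
\lim_{m\to\infty}\sup_nP\Bigl(\min_{S_m}U_n-\inf_{[0,\infty)}U_n>\varepsilon\Bigr)=0 .
$$

*The same holds with $-S_m$ and $(-\infty,0]$.*

**Proof.** For integers $i,j\ge0$, let $\mu_i$ be the infimum of $U_n$ over $[i,i+1]$, and let $\mu_{ij}$ be its minimum over the multiples of $2^{-j}$ in that interval. By right continuity, $\mu_{ij}\downarrow\mu_i$ as $j\to\infty$.

Passing from $j$ to $j+1$ adds $2^j$ midpoints. If $s$ is the midpoint of the neighbors $r<t$, then (8) and the inequality $\min(|u|,|v|)\le|uv|^{1/2}$ give

$$
\min(U_n(r),U_n(t))-U_n(s)\le|\Delta(r,s)\Delta(s,t)|^{1/2}+C(1+i)2^{-j}.
$$

By (9), the right-hand side has fourth moment at most $C(1+i)^44^{-j}$. The decrease $\mu_{ij}-\mu_{i,j+1}$ is at most the largest of these $2^j$ right-hand sides, so its fourth moment is at most $C(1+i)^42^{-j}$. Summing the $L^4$ norms over the levels from $j$ on, we find

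$$
\|\mu_{ij}-\mu_i\|_4\le C(1+i)2^{-j/4}. \tag{10}
$$

We use (10) twice. First take $j=0$. For $i\ge1$, (8) and (9) give $\|\mu_{i0}-D_n(i)\|_2\le Ci$, and hence $\|\mu_i-D_n(i)\|_2\le Ci$. By (7), there is an $m_0$, not depending on $n$, such that $D_n(i)\ge ci^2$ for all $i\ge m_0$ in $J_n$. For these $i$, Chebyshev's inequality yields $P(\mu_i<0)\le C/i^2$. Now $U_n(0)=0$, and $U_n$ takes no new values to the right of $J_n$. So, for $m\ge m_0$,

$$
P\Bigl(\inf_{[0,\infty)}U_n<\inf_{[0,m]}U_n\Bigr)\le\sum_{i\ge m,\ i\in J_n}P(\mu_i<0)\le\frac Cm .
$$

Next take $j=m$, to obtain

$$
E\Bigl(\min_{S_m}U_n-\inf_{[0,m]}U_n\Bigr)\le\sum_{i=0}^{m-1}E(\mu_{im}-\mu_i)\le Cm^22^{-m/4}.
$$

By Markov's inequality, the probability in the lemma is at most $C/m+Cm^22^{-m/4}/\varepsilon$. For the negative half line, use the intervals $[-i-1,-i]$ and the means $D_n(-i)$. □

## 4. The asymptotic distribution

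Apart from Lindeberg's theorem, the portmanteau theorem and the invariance properties of Brownian motion, we use two standard facts.

(a) Suppose that random vectors satisfy $V_{mn}\to_{\mathscr D}V_m$ as $n\to\infty$ and $V_m\to_{\mathscr D}V$ as $m\to\infty$. If $\lim_m\limsup_nP(|V_{mn}-I_n|>\varepsilon)=0$ for every $\varepsilon>0$, then $I_n\to_{\mathscr D}V$ [Billingsley (1999), Theorem 3.2].

(b) Almost surely, $W(t)-t^2$ attains its maximum at only one point $Z$ [Kim and Pollard (1990), Lemma 2.6]. In particular, $Z$ is the last maximizer, which is how EJZ define it.

**Theorem 1.** *Let $0<x_0<M<\infty$, let Conditions 1 and 2 hold, and let $k(0)=1/p(0)$. Then, as $n\to\infty$,*

$$
n^{1/3}\left(\frac{k(0)^2}{4f(x_0)g(x_0)}\right)^{1/3}\bigl(\tilde F_n^M(x_0)-F(x_0)\bigr)\to_{\mathscr D}Z .
$$

**Proof.** Write $T_n=n^{1/3}(\tilde F_n^M(x_0)-F(x_0))$ and fix $a\in\mathbb R$. Let $I_n^+$ and $I_n^-$ be the infima of $U_n$ over $[0,\infty)$ and $(-\infty,0]$. On these half lines $x_t$ runs through $[x_0,M]$ and $[0,x_0]$, and $H_n$ is almost surely continuous at $M$. So Lemma 1, applied to $\varphi(x)=H_n(x)-(F(x_0)+a\delta)x$, gives

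$$
P(T_n<a)=P(I_n^+<I_n^-). \tag{11}
$$

The process $U(t)=\sigma W(t)+\frac12f(x_0)t^2-at$ is continuous and tends to infinity as $|t|\to\infty$. Let $I^+$ and $I^-$ be its minima over the two half lines. By Lemma 2 and the convergence of $D_n$, for each $m$,

$$
\Bigl(\min_{S_m}U_n,\ \min_{-S_m}U_n\Bigr)\to_{\mathscr D}\Bigl(\min_{S_m}U,\ \min_{-S_m}U\Bigr).
$$

The right-hand side tends to $(I^+,I^-)$ almost surely as $m\to\infty$. Lemma 3 and (a) therefore give

$$
(I_n^+,I_n^-)\to_{\mathscr D}(I^+,I^-). \tag{12}
$$

Put $t_0=a/f(x_0)$ and $\lambda=(2\sigma/f(x_0))^{2/3}$, so that $\frac12f(x_0)\lambda^2=\sigma\sqrt\lambda$. By Brownian scaling and stationarity of increments, the process $u\mapsto U(t_0-\lambda u)-U(t_0)$ has the law of $u\mapsto\sigma\sqrt\lambda\,(u^2-W(u))$. By (b), $U$ has a unique minimizer $\tau$, distributed as $t_0-\lambda Z$.

If $\tau>0$ then $I^+<I^-$, and if $I^+\le I^-$ then $\tau\ge0$. With $\kappa=f(x_0)\lambda$, we conclude from (11), (12) and the portmanteau theorem that

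$$
P(\kappa Z<a)\le\liminf_{n\to\infty}P(T_n<a)\le\limsup_{n\to\infty}P(T_n<a)\le P(\kappa Z\le a).
$$

Since $a$ is arbitrary, $T_n\to_{\mathscr D}\kappa Z$. Finally, $\kappa^3=4\sigma^2f(x_0)=4f(x_0)g(x_0)/k(0)^2$. □

## 5. Discussion

By Remark 1, Theorem 1 contains Theorem 2 of EJZ. It asks slightly less of $F$, which has to be differentiable only at $x_0$. The clock $\rho$ serves only to avoid a boundedness assumption on $g$. If $g$ is bounded on $[0,M]$, one may take $\rho(x)=x-x_0$ throughout.

The two sides of the threshold $\alpha=1/2$ are visible in Lemma 2. For the moment bound (9), $\alpha\ge1/2$ suffices, and this is why no remainder has to be bounded uniformly. The strict inequality is needed only to remove the term $\delta^{2\alpha-1}$ from a covariance.

No preliminary consistency result is needed, because monotonicity of $F$ makes the quadratic bound (7) valid on all of $J_n$. This step uses $M<\infty$, and (9) uses independence. The case $M=\infty$, the uniform deconvolution problem of EJZ and the dependent data of Anevski (2026) are not treated here.

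## References

Anevski, D. (2026). Deconvolution under monotonicity assumptions for dependent data. arXiv:2612.04569.

Anevski, D. and Hössjer, O. (2006). A general asymptotic scheme for inference under order restrictions. *Ann. Statist.* **34** 1874–1930.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

Cator, E. (2008). Adaptivity and optimality of the monotone least squares estimator for four different models. Technical report, arXiv:0805.1855.

Chentsov, N. N. (1956). Weak convergence of stochastic processes whose trajectories have no discontinuities of the second kind and the "heuristic" approach to the Kolmogorov–Smirnov tests. *Theory Probab. Appl.* **1** 140–144.

Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **2** 539–555. Wadsworth, Belmont, CA.

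Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

Ren, H. (2026). Statistical inference for additive monotone models under the fixed lattice design. arXiv:2609.08448.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

van Es, B., Jongbloed, G. and van Zuijlen, M. (1998). Isotonic inverse estimators for nonparametric deconvolution. *Ann. Statist.* **26** 2395–2406.

Westling, T. and Carone, M. (2020). A unified study of nonparametric inference for monotone functions. *Ann. Statist.* **48** 1001–1024.
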